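# THE EXPONENTS AT WHICH A PROGRAMMING PROBLEM WITH POINTWISE SET AND CONE CONSTRAINTS IS NON-SINGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract**

On spaces of continuous functions with an $L^p$ norm, Nagahisa's non-singularity condition makes Lagrange multipliers functions rather than measures. We determine how this condition can depend on $p\in(1,\infty)$, for pointwise cones and a constraint derivative bounded in all these norms. The exponents at which the completed linearised constraints are regular form an open set, and the non-singular exponents form an initial segment of each of its components. Every such pair of sets occurs. Consequently, under a Slater condition, if all multipliers of all $L^q$ objectives lie in $L^q$, the same is true for slightly larger $q$, although it may be false for every smaller $q$. The main tool is a pseudo open mapping theorem with two exponents.

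## 1. Introduction and notations

Nagahisa [7] studied the problem

$$\text{minimise}\ \{f(x);\ x\in X,\ g(x)\in Y,\ h(x)\in Z\}\tag{P}$$

in spaces with two norms. The cone $Z$ has interior points in the stronger norm. He showed that a *non-singularity* condition yields a multiplier for $h$ which is continuous in the weaker norm, without completing the spaces. His example uses continuous functions with the supremum norm and the $L^2$ norm.

The weaker norm is not part of the problem, since it affects neither the feasible set nor the solutions. It is chosen by whoever applies the theorem. We therefore ask: *for a fixed problem and a fixed solution, which $L^p$ norms can be chosen?*

Let $S$ and $T$ be compact metric spaces with finite Borel measures of full support. Let $\mathfrak X=\mathfrak C(S;\mathbb R^n)$ and $\mathfrak Z=\mathfrak C(T;\mathbb R^m)$ be the spaces of continuous functions. We write $\|\cdot\|_p$ for the $L^p$ norm, $p'$ for the conjugate exponent, and $|\cdot|$ for the Euclidean norm or the measure of a set. For a set $W$ of continuous functions, $W_p$ is its closure in $L^p$ and $W^0$ is its interior in the supremum norm.

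**ASSUMPTION.**

(i) $C\subset\mathfrak X$ and $D\subset\mathfrak Z$ are non-empty convex cones, closed in the supremum norm and invariant under multiplication by non-negative continuous scalar functions.

(ii) $H:\mathfrak X\to\mathfrak Z$ is linear, and bounded in the $L^p$ norms for every $1<p<\infty$. Its extensions to $L^p$ are also denoted by $H$.

The Assumption is in force throughout. At a feasible point $\hat x$ of (P), $H$ is the derivative of $h$. The cones $C$ and $D$ are the uniformly closed cones generated by $Q$ and by $Z-h(\hat x)$, where $Q\ni0$ is a convex set of directions tangent to $X$. Condition (i) holds whenever $Q$ and $Z$ are defined by requiring the value at each point to lie in a convex set, which may vary with the point.

**DEFINITION.** An exponent $p\in(1,\infty)$ is *non-singular* if there is a $\beta>0$ such that for every $z\in\mathfrak Z$ some $x\in C$ satisfies

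$$z\in Hx-D,\qquad \|x\|_p\le\beta\|z\|_p.\tag{1}$$

It is *regular* if $HC_p-D_p=L^p(T;\mathbb R^m)$. The sets of non-singular and of regular exponents are denoted by $\mathcal N$ and $\mathcal R$.

The first property is condition (iii) of the Definition in [7]. There $D^0\neq\emptyset$, and (1) is required only for a uniformly dense set of $z$, which is equivalent (Lemma 2). The second property is the condition of Robinson [9] and Zowe and Kurcyusz [14] for the linearised constraints in the completed spaces.

**THEOREM 1.** (a) *Under the Assumption,*

$$\mathcal R\text{ is open},\qquad \mathcal N\subset\mathcal R,\qquad r\in\mathcal N\ \text{ whenever } r<s,\ s\in\mathcal N,\ [r,s]\subset\mathcal R.\tag{2}$$

(b) *Conversely, every pair of subsets of $(1,\infty)$ with the properties (2) occurs. It occurs at $\hat x=0$ for a single affine constraint $h(x)(t)\le0$, $0\le t\le1$, on $\mathfrak C[0,1]$ with Lebesgue measure and no set constraint. Moreover $H$ can be taken bounded in the supremum norm, with $H1=1$.*

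To express this in terms of multipliers, call a measure $\mu\in(\mathfrak Z,\|\cdot\|_\infty)^*$ a *multiplier* of a linear functional $F$ on $\mathfrak X$ if

$$\mu(d)\le0\quad(d\in D),\qquad F(x)+\mu(Hx)\ge0\quad(x\in C).$$

We identify functionals with their densities, and consider the property

$(M_q)$ *every multiplier of every $F\in L^q$ belongs to $L^q$.*

By the *Slater condition* we mean $HC\cap D^0\ne\emptyset$.

**COROLLARY.** *Under the Assumption and the Slater condition, let $E$ be the set of $q\in(1,\infty)$ for which $(M_q)$ holds. Then each $q\in E$ has a neighbourhood $U$ such that*

$$E\cap U=U\qquad\text{or}\qquad E\cap U=U\cap[q,\infty).\tag{3}$$

*Conversely, every subset of $(1,\infty)$ with this property arises in this way.*

For instance, suppose that the Assumption holds and that [7, Theorem 1] applies with the $L^2$ norm, giving F. John multipliers $(\eta,y^*,z^*)$. Then $z^*$ is a multiplier of $F=\eta f'(\hat x)+y^*g'(\hat x)$. If $F\in L^q$ for some $q>2$, it follows that $z^*\in L^{2+\varepsilon}$ for some $\varepsilon>0$.

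Multipliers in $L^2$ and $L^\infty$ have been obtained for particular classes of mixed control-state constraints by Tröltzsch [13] and by Rösch and Tröltzsch [11], using the structure of those constraints. The Corollary needs no structure of $H$ beyond boundedness. In this it resembles the higher integrability theorem of Meyers [6].

The closest results to Theorem 1 belong to interpolation theory. Šneĭberg [12] proved that invertibility is an open condition on an interpolation scale. See Kalton and Mitrea [4] for surjectivity, Asekritova, Kruglyak and Mastyło [1] for compatibility of the inverses, and Ransford [8] for the variation of spectra. Thus the openness of $\mathcal R$ is known when $C=\mathfrak X$ and $D=\{0\}$. Those theorems concern linear equations in complete spaces, and their conclusions hold on both sides of the given exponent. Here we have cones, and (1) must be solved exactly in an incomplete space. The conclusion for $\mathcal N$ is then necessarily one-sided. To our knowledge, neither this one-sided stability nor the classification has appeared before.

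Our method comes from the nonlinear commutator estimates of Rochberg and Weiss [10], Kalton [3], and Iwaniec and Sbordone [2]. Lemma 4 is a variant of these, and we prove it in full. The examples rest on the classical dependence on $p$ of the spectrum of the Cesàro operator [5].

Section 2 contains preliminary results and the pseudo open mapping theorem. Section 3 proves Theorem 1 and the Corollary. Section 4 gives an explicit example and a stronger conclusion for order-preserving constraints.

## 2. Preliminary results and a pseudo open mapping property with two exponents

Regard $u=(x,d)\in\mathfrak U=\mathfrak X\times\mathfrak Z$ as one function on the disjoint union of $S$ and $T$, and put

$$Au=Hx-d,\qquad K=C\times D.$$

We call $\gamma\ge1$ a *$p$-bound* if, for all $z\in\mathfrak Z$ and $\delta>0$, there is a $u\in K$ with $\|u\|_p\le\gamma\|z\|_p$ and $\|Au-z\|_p\le\delta$.

**LEMMA 1.** *An exponent $p$ is regular if and only if a $p$-bound exists. In particular $\mathcal N\subset\mathcal R$.*

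**PROOF.** If a bounded operator between Banach spaces maps a closed convex cone onto the whole space, then it maps the part of the cone in the unit ball onto a neighbourhood of $0$ [14, Theorem 2.1]. Apply this to $K_p$ and approximate by elements of $K$. This gives a $p$-bound.

Conversely, let $\gamma$ be a $p$-bound. By density, each $z\in L^p$ admits $u\in K$ with $\|u\|_p\le2\gamma\|z\|_p$ and $\|z-Au\|_p\le\|z\|_p/2$. Iterating and summing gives $z\in AK_p$.

If $p\in\mathcal N$, the pairs $u=(x,Hx-z)$ from (1) provide a $p$-bound. ∎

In the next lemma, the implications starting from (b) are essentially contained in [7].

**LEMMA 2.** *If $D^0\ne\emptyset$ and $1<p<\infty$, the following are equivalent:*

(a) *$p\in\mathcal N$;*

(b) *for some $\beta$, (1) is solvable for all $z$ in a uniformly dense subset of $\mathfrak Z$;*

(c) *the Slater condition and $(M_{p'})$ hold.*

**PROOF.** Clearly (a) implies (b). Assume (b). Taking $z\in D^0$ in (1) gives $Hx\in D^0$. If $\mu$ is a multiplier of $F\in L^{p'}$, then (1) gives

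$$\mu(z)\ge\mu(Hx)\ge-F(x)\ge-\beta\|F\|_{p'}\|z\|_p.$$

The resulting bound extends to all $z\in\mathfrak Z$, so $\mu\in L^{p'}$.

Assume (c), and let $\mathcal M$ be the set of measures $\mu$ with $\mu\le0$ on $D$ and $\mu(Hx)\ge-\|x\|_p$ on $C$. For $\mu\in\mathcal M$, apply the Hahn–Banach theorem to the finite sublinear function

$$x\mapsto\inf_{y\in C}\{\|x+y\|_p+\mu(Hy)\}.$$

It gives a linear $F\le\|\cdot\|_p$ of which $\mu$ is a multiplier. Hence $\mathcal M\subset L^{p'}$.

Choose $x_0\in C$ and $\delta>0$ such that $D$ contains the uniform ball of radius $\delta$ about $Hx_0$. The total variation of each $\mu\in\mathcal M$ satisfies $\delta\|\mu\|\le-\mu(Hx_0)\le\|x_0\|_p$. Thus $\mathcal M$ is closed, convex and bounded in the Banach space of measures. By Baire's theorem, one of the closed sets $\{\mu\in\mathcal M;\ \|\mu\|_{p'}\le j\}$ has a relative interior point $\mu_0$. That set contains $(1-\tau)\mu_0+\tau\mathcal M$ for some $\tau>0$. Hence $\|\mu\|_{p'}\le\beta$ on $\mathcal M$ for some $\beta>0$.

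The convex set $W=\{Hx-d;\ x\in C,\ \|x\|_p\le1,\ d\in D\}$ has $W^0\ne\emptyset$. If $z\notin W$, there is a measure $\mu\ne0$ with $\mu(z)\le\inf_W\mu=:-a$. Then $\mu\le0$ on $D$, so $\mu(Hx_0)<0$ and $a>0$. It follows that $\mu/a\in\mathcal M$, and therefore $a\le-\mu(z)\le a\beta\|z\|_p$. So $W$ contains every $z$ with $\|z\|_p<1/\beta$, which proves (a). ∎

For $m=1$ and a closed set $T_0\subset T$, put $D(T_0)=\{z\in\mathfrak Z;\ z\le0\text{ on }T_0\}$. Its closure in $L^p$ consists of the functions that are non-positive almost everywhere on $T_0$. To see this, approximate separately the parts of such a function on $T_0$ and on the open set $T\setminus T_0$.

**LEMMA 3.** *Let $m=1$, $C=\mathfrak X$ and $D=D(T_0)$. Then $p\in\mathcal R$ if and only if, for some $\gamma>0$,*

$$\|f\|_{p'}\le\gamma\|H^*f\|_{p'}\quad\text{for all }0\le f\in L^{p'}\text{ vanishing off }T_0.\tag{4}$$

**PROOF.** For such $f$ we have $\int f\,A(x,d)\ge\int f\,Hx$ on $K$. A $p$-bound $\gamma$ therefore gives $\int fz\ge-\gamma\|H^*f\|_{p'}\|z\|_p$ for all $z$, which is (4).

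Conversely, the convex set $\{Hx;\ x\in L^p,\ \|x\|_p\le\gamma\}-D_p$ is closed, by weak compactness. If it missed a point of the unit ball of $L^p$, a strictly separating functional would violate (4). ∎

For the rest of this section fix $1<p_0<p<p_1<\infty$. Let $M\ge1$ bound the norms of $A$ on $L^{p_0}$ and $L^{p_1}$, and put

$$\alpha=\min\{p/p_0-1,\ 1-p/p_1\}\in(0,1).$$

For $0<\varepsilon\le1/2$, call $\omega:(0,\infty)\to(0,\infty)$ *$\varepsilon$-slow* if

$$|\log\omega(s)-\log\omega(t)|\le\varepsilon|\log s-\log t|\qquad(s,t>0).$$

Then $\varphi(t)=t\omega(t)$ extends to an increasing homeomorphism of $[0,\infty)$. The map $\Phi\xi=\omega(|\xi|)\xi$, with $\Phi0=0$, is a homeomorphism of each Euclidean space. We apply it to functions pointwise. For $v\in K$, the functions $\omega(\max\{|v|,\delta\})v$ lie in $K$ and converge uniformly to $\Phi v$ as $\delta\downarrow0$. Hence

$$\Phi K\subset K.\tag{5}$$

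**LEMMA 4.** *There is a constant $c\ge2/\alpha$, depending only on $\alpha$, with the following property. If $0<\varepsilon\le1/(cM)$ and $\omega$ is $\varepsilon$-slow, then for all $v\in\mathfrak U$ and $\zeta\in\mathfrak Z$,*

$$\|\Phi^{-1}(A\Phi v-\Phi\zeta)\|_p\le cM\big(\varepsilon\|v\|_p+\varepsilon\|\zeta\|_p+\|Av-\zeta\|_p\big).$$

**PROOF.** Suppose $\varepsilon\le\alpha/2$. For $j\in\mathbb Z$ let $E_j=\{e^j\le|v|<e^{j+1}\}$ and

$$v_j=v1_{E_j},\qquad w_j=\frac1\varepsilon\Big(\frac{\omega(|v|)}{\omega(e^j)}-1\Big)v_j,$$

with $w_j=0$ off $E_j$. Then $|w_j|\le2|v_j|$, and

$$v=\sum_jv_j,\qquad\Phi v=\sum_j\omega(e^j)(v_j+\varepsilon w_j).$$

The terms vanish for large $j$ and are uniformly $O(e^{j/2})$ as $j\to-\infty$. So $A$ may be applied term by term, and the resulting series converge absolutely almost everywhere.

Put $a_j=(|Av_j|+|Aw_j|)/(9M)$. Since $3e<9$, we have $\int a_j^{p_i}\le e^{jp_i}|E_j|$ for $i=0,1$. Define

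$$G_0=\Big(\sum_{i=0}^1\sum_je^{j(p-p_i)}a_j^{p_i}\Big)^{1/p},\qquad G=G_0+|\zeta|+\varepsilon^{-1}|Av-\zeta|.$$

Then $\int G_0^p\le2\sum_je^{jp}|E_j|\le2\|v\|_p^p$, so

$$\|G\|_p\le2\|v\|_p+\|\zeta\|_p+\varepsilon^{-1}\|Av-\zeta\|_p.\tag{6}$$

Almost everywhere on $\{G=0\}$ we have $A\Phi v=\Phi\zeta=0$. Consider a point where $0<G<\infty$ and the series expansions hold, and put $\tau_j=|j-\log G|$. The definition of $G_0$ gives $a_j\le G\,(e^j/G)^{1-p/p_i}$. Using $i=0$ when $e^j\ge G$, and $i=1$ otherwise, we get

$$a_j\le Ge^{-\alpha\tau_j}.$$

Now write

$$A\Phi v-\Phi\zeta=\sum_j\big[(\omega(e^j)-\omega(G))Av_j+\varepsilon\omega(e^j)Aw_j\big]+\omega(G)(Av-\zeta)+(\omega(G)\zeta-\Phi\zeta).$$

If $\tau=|\log(t/G)|$, then $\omega(t)\le e^{\varepsilon\tau}\omega(G)$ and $|\omega(t)-\omega(G)|\le\varepsilon\tau e^{\varepsilon\tau}\omega(G)$. The sum over $j$ therefore has modulus at most

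$$9M\varepsilon\varphi(G)\sum_j(1+\tau_j)e^{-\alpha\tau_j/2}.$$

Each of the two remaining terms has modulus at most $\varepsilon\varphi(G)$. For the last one, write $|\zeta|=Ge^{-\tau}$ if $\zeta\ne0$, and use $\tau e^{-\tau/2}\le1$. Thus

$$|A\Phi v-\Phi\zeta|\le\kappa\varphi(G),\qquad\kappa=c_1M\varepsilon,$$

where $c_1\ge1$ depends only on $\alpha$.

Take $c=\max\{4c_1,2/\alpha\}$. Then $\varepsilon\le\kappa\le1/4$, and since $\varepsilon^\varepsilon>1/2$,

$$\varphi(2\kappa G)\ge(2\kappa)^{1+\varepsilon}\varphi(G)\ge\kappa\varphi(G).$$

Hence $|\Phi^{-1}(A\Phi v-\Phi\zeta)|\le2\kappa G$, and (6) completes the proof. ∎

The next theorem controls the size of a solution in one norm while making its residual arbitrarily small in another, which may be stronger.

**THEOREM 2.** *Let $\gamma$ be a $p$-bound, and put*

$$\varepsilon=\frac1{12cM\gamma},\qquad J=\Big[\frac p{1+\varepsilon},\frac p{1-\varepsilon}\Big]\subset(p_0,p_1).$$

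*For all $r,s\in J$, $z\in\mathfrak Z$ and $\delta>0$, there is a $u\in K$ such that*

$$\|u\|_r\le8\gamma\|z\|_r,\qquad\|Au-z\|_s\le\delta.$$

**PROOF.** We may suppose $\|z\|_r=1$. Put $\Lambda=\|z\|_s^{-s}$ and

$$\omega(t)=\min\{t^{p/r-1},\ \Lambda^{-1/s}t^{p/s-1}\}.$$

This function is $\varepsilon$-slow whatever the value of $\Lambda$. The corresponding map $\Phi$ satisfies

$$\rho(w):=\|\Phi^{-1}w\|_p^p=\int\max\{|w|^r,\Lambda|w|^s\}.$$

In particular $\rho(z)\le2$.

Given $w\in\mathfrak Z$, let $\zeta=\Phi^{-1}w$. Choose $v\in K$ with $\|v\|_p\le\gamma\|\zeta\|_p$ and $\|Av-\zeta\|_p\le\varepsilon\|\zeta\|_p$. By (5) and Lemma 4,

$$\Phi v\in K,\qquad\rho(\Phi v)\le\gamma^p\rho(w),\qquad\rho(w-A\Phi v)\le4^{-p}\rho(w).$$

Starting from $z_0=z$, repeat this step with the same $\Phi$. We obtain $u_k\in K$ and $z_{k+1}=z_k-Au_k\in\mathfrak Z$ with

$$\rho(z_k)\le2\cdot4^{-kp},\qquad\rho(u_k)\le2\gamma^p4^{-kp}.$$

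The first inequality gives $\|z_k\|_s\to0$. Since $1/2\le p/r\le1+\varepsilon$ and $\gamma^\varepsilon\le\gamma^{1/\gamma}<2$, the second gives $\|u_k\|_r\le4\gamma2^{-k}$. A sufficiently long finite sum $u=u_0+\dots+u_k$ has the required properties. ∎

## 3. Proof of Theorem 1

We first study the operators from which the examples are assembled. Write $\mathfrak C=\mathfrak C[0,1]$. We use Hardy's inequalities in the following form: the operators

$$z\mapsto t^{\lambda-1}\int_0^ts^{-\lambda}z(s)\,ds\quad(\lambda<1/p'),\qquad z\mapsto t^{\lambda-1}\int_t^1s^{-\lambda}z(s)\,ds\quad(\lambda>1/p')$$

have norm at most $1/|\lambda-1/p'|$ on $L^p(0,1)$.

Let $0<\lambda\le1$ and $\ell(s)=\log(e/s)$. Let $\psi$ be continuous on $(0,1]$ with $0\le\psi\le\ell^{-2}$, so that $\int_0^1\psi(s)\,ds/s\le1$. By a *block* we mean the operator

$$B(x,v)(t)=x(t)-\frac\lambda t\int_0^tx(s)\,ds+\int_t^1\frac{\psi(s)}s\,v(s)\,ds.$$

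It maps $\mathfrak C\times\mathfrak C$ into $\mathfrak C$. For $1<p\le\infty$, its norm is bounded by a constant depending only on $p$.

Put $k(s)=s^{-\lambda}\psi(s)$, so that $k\in L^1$. Let $\mu_\lambda$ be the probability measure $(1-\lambda)t^{-\lambda}dt$ if $\lambda<1$, and the Dirac measure at $0$ if $\lambda=1$. Fubini's theorem, or evaluation at $0$, gives

$$\mu_\lambda(B(x,v))=(1-\lambda)\int_0^1x+\int_0^1kv\qquad(x,v\in\mathfrak C).\tag{7}$$

The *critical exponent* of the block is $1/(1-\lambda)\in(1,\infty]$. Its *exceptional set* is

$$P=\{p\in(1,\infty);\ 1/p'<\lambda,\ k\in L^{p'}\}.$$

**LEMMA 5.** *Let $1<p<\infty$. If $p$ is not critical, put $\Gamma=1+1/|\lambda-1/p'|$.*

(i) *If $p$ is not critical, every $z\in L^p$ equals $B(x,0)$ for some $x\in L^p$ with $\|x\|_p\le\Gamma\|z\|_p$.*

(ii) *If in addition $p\notin P$, then for all $z\in\mathfrak C$ and $\delta>0$ there are $x,v\in\mathfrak C$ with $B(x,v)\le z$ and $\|x\|_p+\|v\|_p\le\Gamma\|z\|_p+\delta$.*

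(iii) *If $p$ is critical, there are $f_j\ge0$ with $\|f_j\|_{p'}=1$ and $\|f_j\|_1+\|B^*f_j\|_{p'}\to0$.*

**PROOF.** (i) With $y(t)=\int_0^tx$, the equation is $\dot y-\lambda y/t=z$, $y(0)=0$. According as $\lambda<1/p'$ or $\lambda>1/p'$, a solution is

$$x(t)=z(t)+\lambda t^{\lambda-1}\int_0^ts^{-\lambda}z(s)\,ds\tag{8}$$

or

$$x(t)=z(t)-\lambda t^{\lambda-1}\int_t^1s^{-\lambda}z(s)\,ds.\tag{9}$$

In the second case $y(t)=-\int_t^1(t/s)^\lambda z(s)\,ds$, which tends to $0$ as $t\downarrow0$ by dominated convergence. Hardy's inequalities give the bound.

(ii) For $\lambda<1$, formula (8) maps $\mathfrak C$ into $\mathfrak C$. This settles the case $\lambda<1/p'$, with $v=0$.

Let $\lambda>1/p'$, so that $k\notin L^{p'}$. The functional $v\mapsto\int kv$ is unbounded on $(\mathfrak C,\|\cdot\|_p)$, so it takes every real value on every ball about $0$. By (7), we can prescribe $\mu_\lambda(w)$ for $w=z-B(0,v)$ while keeping $\|v\|_p$, and hence $\|w-z\|_p$, as small as we please.

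If $\lambda<1$, arrange $\mu_\lambda(w)=0$. Applied to $w$, formulas (8) and (9) then give the same $x$. This $x$ is continuous, $\|x\|_p\le\Gamma\|w\|_p$, and $B(x,v)=z$.

If $\lambda=1$, arrange $w(0)=1$. Cutting $w$ off in a neighbourhood of $0$ where it is positive, we get $\tilde w\in\mathfrak C$ which vanishes near $0$ and satisfies $\tilde w\le w$ and $|\tilde w|\le|w|$. Formula (9) applied to $\tilde w$ gives a continuous $x$ with $\|x\|_p\le\Gamma\|w\|_p$ and $B(x,v)\le z$.

(iii) Here $\lambda=1/p'<1$. For $f(t)=t^{-\kappa}$ with $0<\kappa<\lambda$,

$$B^*f=\Big(\big(1-\tfrac\lambda\kappa\big)f+\tfrac\lambda\kappa,\ \ \frac{\psi f}{1-\kappa}\Big).$$

As $\kappa\uparrow\lambda$ we have $\|f\|_{p'}\to\infty$. Meanwhile $\|f\|_1$ stays bounded, and $\|\psi f\|_{p'}\le\|\ell^{-2}t^{-1/p'}\|_{p'}<\infty$. Normalising $f$ gives the sequence. ∎

Let $1\le b\le d\le\infty$ with $d>1$, and let $\lambda=1-1/d$, so that $d$ is the critical exponent. We shall use two choices of $\psi$:

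$$\begin{aligned}\psi(s)&=s^{1/b-1/d}\,\ell(s)^{-2}&&\text{gives } P=[b,d)\cap(1,\infty),\\ \psi(s)&=\sigma s^{1/b-1/d}&&\text{gives } P=(b,d).\end{aligned}\tag{10}$$

In the second line $b<d$, and $\sigma>0$ is so small that $\psi\le\ell^{-2}$. The first line with $b=d$ gives $P=\emptyset$.

**PROOF OF THEOREM 1.** (a) Lemma 1 gives $\mathcal N\subset\mathcal R$. Let $p\in\mathcal R$, and let $J$ be the interval of Theorem 2. Taking $r=s$ there shows that $J\subset\mathcal R$. So $\mathcal R$ is open.

Next let $r<s$ lie in $J$, and let $s$ be non-singular with constant $\beta$. Given $z\neq0$, take $u=(x,d)$ from Theorem 2. Apply (1) at the exponent $s$ to the continuous function $z-Au$. This gives $\tilde x\in C$ with $z-Au\in H\tilde x-D$ and $\|\tilde x\|_s\le\beta\delta$. Hence $z\in H(x+\tilde x)-D$, and by Hölder's inequality

$$\|x+\tilde x\|_r\le8\gamma\|z\|_r+|S|^{1/r-1/s}\beta\delta\le9\gamma\|z\|_r$$

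for small $\delta$. Thus $r\in\mathcal N$.

In general, a compact interval $[r,s]\subset\mathcal R$ is covered by the interiors of finitely many intervals $J$. We can therefore descend from $s$ to $r$ in finitely many steps of the kind just treated.

(b) Let $(R,N)$ be a pair with the properties (2). By (10), we can choose a sequence of blocks $B_1,B_2,\dots$, with critical exponents $d_i$ and exceptional sets $P_i$, consisting of:

* for each point of a countable dense subset of $(1,\infty)\setminus R$, a block with that critical exponent and empty exceptional set;
* for each component $(a,d)$ of $R$ not contained in $N$, a block with critical exponent $d$ and exceptional set $(a,d)\setminus N$, which by (2) has the form $[b,d)$ or $(b,d)$;
* infinitely many blocks with critical exponent $\infty$ and empty exceptional set.

Then $\bigcup P_i=R\setminus N$, and no $d_i$ lies in $R$. Since $R$ is open, for each $p\in R$ the constants of Lemma 5 have a finite supremum over $i$, which we denote by $\Gamma_p$.

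*Construction of the constraint.* In $(2^{-i},2^{1-i})$ choose disjoint closed intervals $I_{i0},I_{i1},I_{i2}$ of length $l_i=2^{-i}/10$, with $I_{i0}$ centred at the midpoint. For $x\in\mathfrak C$, let $x_{ij}$ be its restriction to $I_{ij}$, carried to $[0,1]$ by the increasing affine map. Put

$$\bar x_i=\int_0^1x_{i0},\qquad y_i=\bar x_i+B_i(x_{i1}-\bar x_i,\ x_{i2}-\bar x_i).\tag{11}$$

Define a linear map $L_i:\mathfrak C\to\mathfrak C$ as follows. Carry the function to $I_{i0}$ and reflect it evenly in both endpoints. Then multiply by a fixed continuous function with values in $[0,1]$, equal to $1$ on $I_{i0}$ and to $0$ outside the concentric interval of double length. The functions $L_iw$ have disjoint supports for different $i$, and

$$\|L_iw\|_\infty\le\|w\|_\infty,\qquad\|L_iw\|_p^p\le2l_i\|w\|_p^p.$$

Set

$$Hx=x+\sum_iL_i(y_i-x_{i0}).$$

Continuity of $x$ at $0$ gives $\|y_i-x_{i0}\|_\infty\to0$, so $Hx\in\mathfrak C$. The blocks are uniformly bounded, and $\sum_{i,j}l_i\|x_{ij}\|_p^p\le\|x\|_p^p$ for finite $p$. Hence $H$ is bounded for $1<p\le\infty$. Also $H1=1$, $(Hx)(0)=x(0)$ and $(Hx)_{i0}=y_i$.

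Let $T_0=\{0\}\cup\bigcup_iI_{i0}$ and $h(x)=Hx-\operatorname{dist}(\cdot,T_0)$. For the constraint $h(x)\le0$ at $\hat x=0$ we have $C=\mathfrak C$ and $D=D(T_0)$. Indeed, if $z\in D(T_0)$ and $\delta>0$, then $z-\delta$ lies below a positive multiple of $\operatorname{dist}(\cdot,T_0)$. So the Assumption holds.

*Proof that $\mathcal R=R$.* Let $p\in R$ and $z\in L^p$. Use Lemma 5(i) to solve $B_i(x_{i1},0)=z_{i0}$, and put $x=0$ off $\bigcup I_{i1}$. Then $\|x\|_p\le\Gamma_p\|z\|_p$, and $Hx=z$ almost everywhere on $T_0$. Thus $R\subset\mathcal R$.

If $p=d_i<\infty$, carry the functions of Lemma 5(iii) to $I_{i0}$. By (11) they violate (4), so $p\notin\mathcal R$. These exponents are dense in $(1,\infty)\setminus R$, and $\mathcal R$ is open. Hence $\mathcal R=R$.

*Proof that $\mathcal N=N$.* Let $p\in N$, $0\ne z\in\mathfrak C$ and $\delta>0$. Choose $\nu\ge1$ with $2^{-\nu/p}\|z\|_\infty\le\delta$, and put $x=-\|z\|_\infty$ on $[0,2^{-\nu}]$. For $i\le\nu$, put $x_{i0}=0$ and take $(x_{i1},x_{i2})$ from Lemma 5(ii) applied to $z_{i0}$.

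So far $x$ is defined on finitely many disjoint closed intervals. Extend it continuously to $[0,1]$, with $L^p$ norm at most $\delta$ on the remaining set. By (11), $Hx\le z$ on $T_0$, and

$$\|x\|_p\le\Gamma_p\|z\|_p+3\delta.$$

Taking $\delta=\|z\|_p$ shows that $p\in\mathcal N$.

Finally let $p\in R\setminus N$, so that $p\in P_i$ for some $i$. Carry the measure $\mu_\lambda$ of the block $B_i$ to $I_{i0}$, and call the result $\mu$. By (7) and (11), $F=-\mu\circ H$ belongs to $L^{p'}$, and $\mu$ is a multiplier of $F$. But $\mu\notin L^{p'}$, because $\lambda>1/p'$. By Lemma 2, $p\notin\mathcal N$. Since $\mathcal N\subset\mathcal R=R$, we conclude that $\mathcal N=N$. ∎

**PROOF OF THE COROLLARY.** By Lemma 2, $E=\{p';\ p\in\mathcal N\}$. By (2), each $p\in\mathcal N$ is either interior to $\mathcal N$ or the largest point of $\mathcal N$ in its component of $\mathcal R$. This gives (3).

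Conversely, let $E$ satisfy (3) and put $N=\{q';\ q\in E\}$. For each non-interior point $p$ of $N$, choose $\delta_p>0$ with $(p,p+2\delta_p)\cap N=\emptyset$. The set $R=N\cup\bigcup_p(p,p+\delta_p)$ is open and contains none of the points $p+\delta_p$. Hence no interval $[r,s]\subset R$ has $r\notin N$ and $s\in N$. So $(R,N)$ satisfies (2), and Theorem 1(b) applies. The Slater condition holds there because $H(-1)=-1$. ∎

## 4. An example and concluding remarks

Consider, for $x,v\in\mathfrak C$, the constraint

$$x(t)-\frac1t\int_0^tx(s)\,ds+\int_t^1\frac{v(s)}{\sqrt s}\,ds\le0\qquad(0<t\le1)\tag{12}$$

at the origin. Up to a constant factor in $v$, this is the second block of (10), with $b=2$ and $d=\infty$. Lemma 5, Lemma 2 and (7) give

$$\mathcal R=(1,\infty),\qquad\mathcal N=(1,2].$$

Thus for $2\le q<\infty$, all multipliers of objectives in $L^q$ lie in $L^q$.

Now minimise

$$F(x,v)=-\int_0^1s^{-1/2}v(s)\,ds$$

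subject to (12). This objective lies in $L^q$ for every $q<2$. Letting $t\downarrow0$ in (12) shows that the origin is optimal, and that the Dirac measure at $0$ is a multiplier. It is the only one. Indeed, a multiplier annihilates $B(x,0)$ for all $x\in\mathfrak C$, and by (9) these functions include every continuous function vanishing near $0$. Its mass is then fixed by (7).

Completing the spaces does not help, although every exponent is regular. In $L^p$ with $p>2$, the objective is continuous, but by Lemma 5(i) any $v$ can be made feasible. The completed problem is therefore unbounded below.

The example also shows that non-singularity lacks the stability under perturbations that regularity has [14]. Replace $s^{-1/2}$ in (12) by $\min\{s^{-1/2},j\}$. As $j\to\infty$, the new operators converge to the old one in operator norm for every $1<p\le\infty$. Each of them has a bounded $k$, so by (7) and Lemma 2 it has $\mathcal N=\emptyset$.

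The order $1/\gamma$ of the length of $J$ in Theorem 2 cannot be improved. Take $p=2$ and the constraint $B(x,v)\le0$, with $\lambda\ne1/2$ close to $1/2$. Then $M$ stays bounded, and $\gamma=1+1/|\lambda-1/2|$ is a $2$-bound by Lemma 5(i). The critical exponent $d$ is not regular, by Lemmas 3 and 5(iii), and $|2/d-1|=2/(\gamma-1)$.

Our last result shows that the variety of the sets $\mathcal R$ in Theorem 1 requires cancellation in $H$.

**THEOREM 3.** *In addition to the Assumption, let $n=m=1$, $C=\mathfrak X$ and $D=D(T_0)$, and suppose that $Hx\ge0$ whenever $x\ge0$. Then $\mathcal R$ is either empty or $(1,\infty)$. If the Slater condition holds and $(M_q)$ holds for one $q\in(1,\infty)$, then $(M_{\tilde q})$ holds for every $\tilde q\in[q,\infty]$.*

**PROOF.** Let $p\in\mathcal R$ and $q=p'$, and choose $1<q_0<q<q_1<\infty$. For a measurable set $V\subset T_0$, put $w=H^*1_V\ge0$. Split the integral of $w^q$ at the levels $\eta$ and $1/\eta$, where $0<\eta<1$. By (4),

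$$\gamma^{-q}|V|\le\int w^q\le\eta^{q-q_0}\int w^{q_0}+\eta^{q_1-q}\int w^{q_1}+\eta^{-q}|\{w>\eta\}|.$$

The two integrals on the right are at most a constant times $|V|$. Fixing $\eta$ small, we get $|\{w>\eta\}|\ge\eta_1|V|$, with $\eta,\eta_1>0$ independent of $V$.

Let $f\ge0$ vanish off $T_0$ and belong to $L^a$ for some $a>1$. Positivity gives $H^*f\ge tH^*1_{\{f>t\}}$, and hence

$$|\{H^*f>\eta t\}|\ge\eta_1|\{f>t\}|\qquad(t>0).\tag{13}$$

Integrating (13) against powers of $t$ gives (4) at every exponent. By Lemma 3, $\mathcal R=(1,\infty)$.

Now assume the Slater condition and $(M_q)$. Lemma 2 gives $q'\in\mathcal N$, so $\mathcal R=(1,\infty)$. Theorem 1(a) then gives $(1,q']\subset\mathcal N$, which proves $(M_{\tilde q})$ for $q\le\tilde q<\infty$. If $F\in L^\infty$, each of its multipliers has a density $0\le f\in L^q$ which vanishes off $T_0$ and satisfies $H^*f=-F$. By (13), $\|f\|_\infty\le\|F\|_\infty/\eta$. ∎

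We note two limits of the classification. It does not cover the endpoints $p=1$ and $p=\infty$. It also concerns the regularity of all multipliers, which is what non-singularity expresses by Lemma 2. The weaker requirement that at least one multiplier be regular is not treated here.
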